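\documentclass{amsart}

\usepackage{amssymb,amsmath}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}

\newcommand{\pmms}{p_{mms}}

\begin{document}

\title[The price of maximin share fairness]{The price of maximin share fairness for any number of indivisible items}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
How much welfare can be lost if every agent has to receive her full maximin share? We study this question for $n$ agents with normalized additive utilities over $m$ indivisible goods, taking the worst case over the instances in which such an allocation exists. For half of the maximin share the price of fairness is known to be $\Theta(\sqrt{n})$. We show that for the full share it is $\frac{1}{2}n^2+O(n)$, and we determine its order of magnitude for every number of items. For $m=n+c$ with $0\le c<n$ it has the order of $n\left(c+\sqrt{c^2+n}\right)/(2(n-c))$, and it is asymptotically equal to this expression as $n-c\to\infty$. Thus the price is of order $\sqrt{n}$ exactly as long as $c=O(\sqrt{n})$, and it becomes quadratic at two items per agent.
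\end{abstract}

\maketitle

\section{Introduction}

The price of fairness, introduced in \cite{bertsimas2011price,caragiannis2012efficiency}, compares the welfare of an optimal allocation with that of the best fair one. For indivisible goods and $n$ agents with normalized additive utilities it is $\Theta(n)$ for envy-freeness and for proportionality, where instances without a fair allocation are disregarded \cite{caragiannis2012efficiency}. It is $\Theta(\sqrt{n})$ for envy-freeness up to one good \cite{barman2020optimal,bei2021price}. Kurz \cite{kurz2014price} proposed the number $m$ of items as a second parameter. He showed that the price of envy-freeness is $\frac{1}{2}\sqrt{n}+O(1)$ for $m=n$ and stays of order $\sqrt{n}$ for $m=n+O(\sqrt{n})$, and he asked about larger numbers of items and about other fairness criteria. Envy-freeness up to any good with $m\le n+3$ is treated in \cite{lim2026cost}.

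We carry out this program for the maximin share of Budish \cite{budish2011combinatorial}, which is the standard share-based criterion for indivisible goods. Allocations giving every agent her maximin share need not exist \cite{feige2021tight,kurokawa2018fair}, and the smallest counterexamples have $n+\Theta(\log n)$ items \cite{ezra2026improved,feige2026few}. Much less is known about their efficiency when they do exist. Barman, Bhaskar, and Shah \cite{barman2020optimal} proved that guaranteeing half of the maximin share has price $\Theta(\sqrt{n})$. For a variant with connected bundles on a path, Sun and Li \cite{sun2022contiguous} obtained bounds of $\Omega(\sqrt{n})$ and $O(n)$. For the maximin share itself we know of no earlier bound apart from the $\Omega(\sqrt{n})$ that follows from the usual examples.

We determine this price up to a constant factor for all $n$ and $m$. We also find its leading constant, except when $m$ is within a bounded distance of $2n$. For $n\le m<2n$ the answer is
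\begin{equation}\label{eq_phi}
  \Phi(n,m)=\frac{n}{2n-m}\cdot\frac{m-n+\sqrt{(m-n)^2+n}}{2},
\end{equation}
and for an unrestricted number of items the price lies between $n(n-5)/2$ and $n(n+3)/2$, see Theorems~\ref{thm_few} and \ref{thm_many}. Up to a factor $1+o(1)$ this gives the following values.
\begin{center}
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{l|l}
  number of items $m\ge n$ & price of maximin share fairness\\ \hline
  $n+o(\sqrt{n})$ & $\frac{1}{2}\sqrt{n}$\\
  $n+\beta\sqrt{n}$ with fixed $\beta>0$ & $\frac{1}{2}\big(\beta+\sqrt{\beta^2+1}\big)\sqrt{n}$\\
  $\beta n$ with fixed $1<\beta<2$ & $\frac{\beta-1}{2-\beta}\,n$\\
  $2n-t$ with $t\to\infty$, $t=o(n)$ & $n^2/t$\\
  at least $2n+23$ & $\frac{1}{2}n^2$
\end{tabular}
\end{center}
In the last case all fair allocations can have welfare about $2/n$, whereas handing everything to a single agent yields $1$ and the optimum is about $n$. So the maximin share can cost a factor of order $n$ more than envy-freeness. This is possible, although it is the weaker requirement, because it can be met in more instances.

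Our upper bounds combine an exchange argument with dual prices for the assignment problem. The lower bounds come from instances whose fair allocations are almost completely forced.

\section{Basic notation and definitions}

We have a set $\mathcal{J}$ of $n\ge 2$ agents and a set $\mathcal{I}$ of $m$ items. The utility function $u_j$ of agent $j$ is additive, non-negative, and normalized by $u_j(\mathcal{I})=1$. We write $u_j(i)$ for $u_j(\{i\})$. An allocation $(A_j)_{j\in\mathcal{J}}$ is a partition of $\mathcal{I}$ into possibly empty bundles, and its welfare is $\sum_j u_j(A_j)$. The \textit{maximin share} of agent $j$ is
$$
  \mu_j=\max_{(X_1,\dots,X_n)}\ \min_{1\le k\le n} u_j(X_k)\le\frac{1}{n},
$$
where the maximum runs over all partitions of $\mathcal{I}$ into $n$ parts. A set $B$ is \textit{acceptable} for $j$ if $u_j(B)\ge\mu_j$, and an item $i$ is acceptable if $\{i\}$ is. An allocation is \textit{fair} if every agent's bundle is acceptable for her.

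Let $u^\star$ be the largest welfare of an allocation and $u^\star_f$ the largest welfare of a fair allocation. Following the convention of \cite{caragiannis2012efficiency,kurz2014price}, we let $\pmms(n,m)$ be the supremum of $u^\star/u^\star_f$ over all instances with $n$ agents and $m$ items that have a fair allocation. (Lemma~\ref{lem_welfare} shows that $u^\star_f>0$.) We set $\pmms(n)=\sup_m\pmms(n,m)$. Since worthless items can be added, $\pmms(n,m)$ is non-decreasing in $m$. For $m<n$ all maximin shares vanish and the price is $1$. Logarithms are binary, and all constants hidden in asymptotic notation are absolute.

We use two simple tools. The first is the duality theorem for the assignment problem, see e.g.\ \cite{shapley1971assignment}. Let $Q$ be a set of agents and $\mathcal{B}$ a finite family of disjoint sets of items, in which the empty set may occur several times. An \textit{assignment} gives the agents $j\in Q$ distinct members $B_j$ of $\mathcal{B}$ such that $B_j$ is acceptable for $j$.

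\begin{lemma}\label{lem_dual}
  If an assignment maximizes $\sum_{j\in Q}u_j(B_j)$, then there are real numbers $y'_j$ and prices $\pi_B\ge 0$ such that $u_j(B)\le y'_j+\pi_B$ whenever $B\in\mathcal{B}$ is acceptable for $j\in Q$. Equality holds for $B=B_j$, and unassigned members have price $0$.
\end{lemma}
\begin{proof}
  Take a variable $x_{jB}\ge0$ for each acceptable pair, and impose $\sum_B x_{jB}=1$ for all $j$ and $\sum_j x_{jB}\le 1$ for all $B$. This bipartite matching polytope is integral, so the given assignment maximizes $\sum u_j(B)x_{jB}$ over it. An optimal dual solution has the stated properties by complementary slackness.
\end{proof}

The second tool changes the welfare of allocations without changing which of them are fair.

\begin{lemma}\label{lem_favorite}
  Let $x$ be a non-negative additive function on $\mathcal{I}$, and suppose that $\mathcal{I}$ is partitioned into $n$ parts of value $1$. Let $F$ be a set of fewer than $n$ items, each of which forms a part on its own. Raise the value of each item of $F$ by $K\ge 0$ and divide all values by $n+K|F|$. For the resulting utility function a set $B$ is acceptable if and only if $x(B)\ge 1$.
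\end{lemma}
\begin{proof}
  Consider the values before the division. In every partition into $n$ parts, at least $n-|F|$ parts avoid $F$, and their total value is at most $n-|F|$. So the maximin share is still $1$. The sets whose value has changed had value at least $1$ before.
\end{proof}

We call the items of $F$ the \textit{favorites} of the agent. If $F\neq\emptyset$, then her utility for a set $B$ tends to $|B\cap F|/|F|$ as $K\to\infty$.

\section{Few items: Less than two per agent}

For $n\le m<2n$ we use the abbreviations
$$
  c=m-n\qquad\text{and}\qquad t=2n-m=n-c\ge 1.
$$

\subsection{Special structure of the fair allocations for $\mathbf{m<2n}$}

In this subsection we fix an instance with $n\le m<2n$ that has a fair allocation.

\begin{lemma}\label{lem_singletons}
  Every agent has at least $t$ acceptable items.
\end{lemma}
\begin{proof}
  If $\mu_j=0$, then all $m\ge t$ items are acceptable for $j$. Otherwise a partition attaining $\mu_j$ has no empty part. If $s$ of its parts are singletons, then $m\ge s+2(n-s)$, i.e., $s\ge t$.
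\end{proof}

In an arbitrary fair allocation these $t$ items might lie in just a few bundles. We rule this out for a suitable group of agents by passing bundles along a cycle, much as in \cite{lipton2004approximately}.

\begin{lemma}\label{lem_structure}
  At least one of the following statements holds.
  \begin{enumerate}
    \item[(i)] The agents can be given $n$ distinct items, each acceptable for its recipient.
    \item[(ii)] There are a fair allocation $(A_k)_{k\in\mathcal{J}}$ and a non-empty set $Q\subseteq\mathcal{J}$ with the following two properties for every $j\in Q$. No bundle $A_k$ with $k\notin Q$ is acceptable for $j$. If item $i$ is acceptable for $j$, then $\{i\}=A_k$ for some $k\in Q$.
  \end{enumerate}
\end{lemma}
\begin{proof}
  Consider all families of disjoint sets $(A_k)_{k\in\mathcal{J}}$, not necessarily covering $\mathcal{I}$, in which $A_k$ is acceptable for $k$. Choose one with the largest number of singletons. If all its sets are singletons, then (i) holds. Otherwise add the uncovered items to a set that is not a singleton. This gives a fair allocation which still has the largest possible number of singletons.

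  Draw an arc from $j$ to $k$ if $A_k$ is acceptable for $j$. Let $Q$ be a strongly connected component with no outgoing arc. Then the first property in (ii) holds. Now let $i\in A_k$ be acceptable for $j\in Q$. Then $A_k$ is acceptable for $j$, so $k\in Q$ and there is a simple path from $k$ to $j$, which has length zero if $k=j$. Give $\{i\}$ to $j$, and give every other agent on the path the bundle of her successor. Every agent now has an acceptable set. The sets in use are the same as before, except that $A_k$ is replaced by $\{i\}$. By maximality $A_k$ was a singleton.
\end{proof}

\begin{lemma}\label{lem_key}
  There are a set $T$ of $t$ agents and non-negative numbers $y_j$ $(j\in T)$, $\rho_i$ $(i\in\mathcal{I})$, and $\Pi\ge\sum_i\rho_i$ such that
  \begin{align}
    \Pi+\sum_{j\in T}y_j&\le u^\star_f,\label{ie_welfare}\\
    \Pi+ny_j&\ge 1&&\text{for all } j\in T,\label{ie_total}\\
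    u_j(i)&\le y_j+\rho_i&&\text{for all } j\in T,\ i\in\mathcal{I}.\label{ie_item}
  \end{align}
\end{lemma}
\begin{proof}
  In case (i) of Lemma~\ref{lem_structure} let $Q=\mathcal{J}$ and let $\mathcal{B}$ consist of all $m$ singletons. In case (ii) let $\mathcal{B}=(A_k)_{k\in Q}$. In both cases an assignment exists, and every item that is acceptable for an agent of $Q$ forms a member of $\mathcal{B}$. By Lemma~\ref{lem_singletons} every agent of $Q$ has at least $t$ acceptable members in $\mathcal{B}$. In both cases $|Q|\ge t$.

  Take an optimal assignment $(B_j)_{j\in Q}$ and numbers $y'_j$, $\pi_B$ as in Lemma~\ref{lem_dual}. Let $T$ consist of $t$ agents whose assigned sets have the highest prices, and let $\theta\ge 0$ be the lowest of these $t$ prices. Every member of $\mathcal{B}$ that is not assigned to an agent of $T$ has price at most $\theta$. So fewer than $t$ members have a price above $\theta$. We set
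  $$
    y_j=y'_j+\theta,\qquad \rho_B=\max(\pi_B-\theta,0),\qquad P=\sum_{B\in\mathcal{B}}\rho_B.
  $$
  Then
  \begin{equation}\label{eq_T}
    \sum_{j\in T}u_j(B_j)=P+\sum_{j\in T}y_j.
  \end{equation}
  Each $j\in T$ has an acceptable member $B$ of price at most $\theta$, so that $0\le\mu_j\le u_j(B)\le y_j$. Hence every set that is not acceptable for $j$ has utility at most $y_j$ for her. It follows that $u_j(B)\le y_j+\rho_B$ for all $B\in\mathcal{B}$, acceptable or not. It also follows that (\ref{ie_item}) holds with $\rho_i=\rho_{\{i\}}$ if $\{i\}\in\mathcal{B}$ and $\rho_i=0$ otherwise.

  In case (ii) we set $\Pi=P$. If the agents outside $Q$ keep their bundles, the assignment becomes a fair allocation, so (\ref{eq_T}) gives (\ref{ie_welfare}). The bundles outside $\mathcal{B}$ are not acceptable for $j\in T$. Summing her utilities over all $n$ bundles therefore gives (\ref{ie_total}).

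  In case (i) let $U$ be the set of unassigned items and set $\Pi=P+\max_{j\in T}u_j(U)$. Giving $U$ to an agent who attains the maximum completes the assignment to a fair allocation, which proves (\ref{ie_welfare}). Summing the utilities of $j\in T$ over the $n$ assigned items and $U$ gives (\ref{ie_total}).
\end{proof}

\subsection{An upper bound for $\mathbf{p_{mms}(n,m)}$}

\begin{theorem}\label{thm_upper}
  For $n\le m<2n$ we have
  $$
    \pmms(n,m)\le\Phi(n,m)+\frac{3n}{t}\le\left(1+\frac{6}{\sqrt{n}}\right)\Phi(n,m).
  $$
\end{theorem}
\begin{proof}
  We use the numbers from Lemma~\ref{lem_key}. Set $\bar{y}=\max(0,(1-\Pi)/n)\le 1/n$. By (\ref{ie_total}) the numbers $z_j=y_j-\bar{y}$ with $j\in T$ are non-negative. Let $Z$ be their sum. Since $\Pi+t\bar{y}\ge\frac{t}{n}(\Pi+n\bar{y})\ge\frac{t}{n}$, Inequality~(\ref{ie_welfare}) yields
  \begin{equation}\label{ie_lower}
    u^\star_f\ge\frac{t}{n}+Z\qquad\text{and}\qquad u^\star_f\ge\Pi.
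  \end{equation}
  Let $(O_j)_{j\in\mathcal{J}}$ be an optimal allocation. For $j\in T$ we combine (\ref{ie_item}) with $u_j(O_j)\le 1$ and $\min(1,s)\le\sqrt{s}$ to get
  $$
    u_j(O_j)\le\frac{|O_j|}{n}+\sum_{i\in O_j}\rho_i+\sqrt{|O_j|\,z_j}.
  $$
  Each of the $c$ agents outside $T$ contributes at most $1$. So $m<2n$ and the Cauchy--Schwarz inequality give
  $$
    u^\star\le c+2+\Pi+\sqrt{mZ}.
  $$
  Write $\Phi=\Phi(n,m)$ and $\xi=\frac{t}{n}\Phi=\frac{1}{2}\left(c+\sqrt{c^2+n}\right)$, so that $\xi=c+\frac{n}{4\xi}$. By the inequality of arithmetic and geometric means and $mt=n^2-c^2\le n^2$ we have
  $$
    c+\sqrt{mZ}\le c+\frac{m}{4\Phi}+\Phi Z\le c+\frac{n}{4\xi}+\Phi Z=\Phi\cdot\left(\frac{t}{n}+Z\right).
  $$
  Together with (\ref{ie_lower}) this shows $u^\star/u^\star_f\le\Phi+2n/t+1\le\Phi+3n/t$. The second inequality of the theorem follows from $\xi\ge\frac{1}{2}\sqrt{n}$.
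\end{proof}

\subsection{Instances with forced allocations}\label{subsec_forced}

The construction of this subsection does not assume $m<2n$, and we use it again in Section~\ref{sec_many}. Several of its ingredients are known. Slightly perturbing a common utility function on the rows and columns of a matrix is the method behind the counterexamples of \cite{feige2021tight,kurokawa2018fair}. That $O(\log n)$ items, padded with large ones, suffice to make $n$ agents incompatible was shown in \cite{feige2026few} for submodular and in \cite{ezra2026improved} for additive utilities. A chain of agents, each of whom prefers the item of the next, is used for proportionality in \cite{caragiannis2012efficiency}. We need an instance that has fair allocations, together with a description of all of them, so we prove the required building block from scratch.

\begin{lemma}\label{lem_gadget}
  Let $r\ge 3$, $k\ge 1$, and $\eta>0$. There is a set $G$ of $r^2k$ items and, for every $\sigma\in\{0,1\}^k$, a partition $(P^\sigma_1,\dots,P^\sigma_r)$ of $G$ and an additive function $v_\sigma$ with positive item values, such that the following holds.
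  \begin{enumerate}
    \item[(a)] For all $\sigma$, $\tau$, and $\ell$ we have $v_\sigma(P^\sigma_\ell)=1$ and $1\le v_\sigma(P^\tau_r)\le 1+\eta$.
    \item[(b)] Let $B_1,\dots,B_s\subseteq G$ be disjoint, where $s\ge r$, and let $\sigma^1,\dots,\sigma^s$ satisfy $v_{\sigma^\ell}(B_\ell)\ge 1$ for all $\ell$. Then $s=r$ and, after renumbering, there is a $\tau$ with $B_\ell=P^\tau_\ell$ for all $\ell$ and $\sigma^1=\dots=\sigma^{r-1}=\tau$.
  \end{enumerate}
\end{lemma}
\begin{proof}
  The items are the cells $(h,a,b)$ of $k$ matrices of size $r\times r$, where $h$ is the matrix, $a$ the row, and $b$ the column. From matrix $h$ the set $P^\sigma_\ell$ takes row $\ell$ if $\sigma_h=0$ and column $\ell$ if $\sigma_h=1$.

  Let $V$ be the affine space of all real additive functions on $G$ that satisfy the following equations for every $\ell$: in each matrix, row $\ell$ and column $\ell$ have the same value, and the $k$ rows with number $\ell$ have total value $1$. Every function in $V$ has value $1$ on every $P^\sigma_\ell$. The function with constant item value $1/(rk)$ lies in $V$. By avoiding finitely many proper affine subspaces we can therefore choose $v\in V$ with positive item values such that $v(B)=1$ holds only if $B$ has value $1$ for all functions in $V$.

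  We claim that every $B$ with $v(B)=1$ is one of the sets $P^\tau_\ell$. The equation stating that $B$ has value $1$ is a linear combination of the equations defining $V$. So the indicator function of $B$ has the form
  $$
    \mathbf{1}_B(h,a,b)=\lambda_a+\nu_{ha}-\nu_{hb}\qquad\text{with}\qquad\sum_{a=1}^r\lambda_a=1.
  $$
  Taking $a=b$ shows that $\lambda_\ell=1$ for one index $\ell$ and $\lambda_a=0$ for all others. Fix $h$. For $a,b\neq\ell$ the entries of $\mathbf{1}_B$ at $(h,a,b)$ and $(h,b,a)$ sum to zero, so both vanish and $\nu_{ha}=\nu_{hb}$. Thus $\omega=\nu_{ha}-\nu_{h\ell}$ is the same for all $a\neq\ell$. Off the diagonal, the entries in column $\ell$ equal $\omega$ and those in row $\ell$ equal $1-\omega$. Hence $\omega\in\{0,1\}$, and $B$ meets matrix $h$ exactly in row $\ell$ or exactly in column $\ell$. This proves the claim.

  Next we define an additive function $\varphi_\sigma$. If $\sigma_h=0$, then its values on matrix $h$ are $(-1,\dots,-1,r-1)$ in the last row and zero elsewhere. If $\sigma_h=1$, we use the transposed values. If $\sigma$ and $\tau$ differ in $\Delta$ positions, then
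  $$
    \varphi_\sigma(P^\tau_\ell)=-\Delta\quad\text{for }\ell<r\qquad\text{and}\qquad\varphi_\sigma(P^\tau_r)=(r-1)\Delta.
  $$
  Set $v_\sigma=v+\delta\varphi_\sigma$. For small enough $\delta>0$ all item values are positive, (a) holds, and $v_\sigma(B)\ge 1$ implies $v(B)\ge1$.

  In the situation of (b) we now get $s=r$ and $v(B_\ell)=1$ for all $\ell$, since $v(G)=r$. So each $B_\ell$ is a part of one of our partitions. Every row of a matrix meets every column, so disjoint parts belong to the same partition, say to that of $\tau$. Renumber such that $B_\ell=P^\tau_\ell$. For $\ell<r$ the inequality $v_{\sigma^\ell}(P^\tau_\ell)\ge 1$ then forces $\sigma^\ell=\tau$.
\end{proof}

Now fix $\eta>0$ and set $L=9\lceil\log n\rceil$. Let $q$, $f$, and $e$ be integers with
\begin{equation}\label{eq_parameters}
  q\ge 2,\qquad f=n-q-3,\qquad \max(1,f-L)\le e\le f.
\end{equation}
The $n$ agents are $q$ \textit{anchors}, $f+1$ \textit{chain agents} numbered $1,\dots,f+1$, and two \textit{twins}. The items are the following.
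\begin{itemize}
  \item A set $S$ of $q-1$ items and the \textit{chain items} $g_1,\dots,g_f$. These $n-4$ items are called \textit{large}.
  \item A set $G$ from Lemma~\ref{lem_gadget} with $r=4$ and $k=\lceil\log(q+1)\rceil$. We denote its parts by $P^\sigma_\ell$ and its functions by $v_\sigma$.
  \item A set $H$ from Lemma~\ref{lem_gadget} with $r=3$ and $k=\lceil\log n\rceil$, so that $|H|=L$. We denote its parts by $R^\tau_\ell$ and its functions by $w_\tau$.
  \item A set $D=\{d_1,\dots,d_e\}$.
\end{itemize}
The total number of items is
\begin{equation}\label{eq_count}
  m_0=n-4+16\lceil\log(q+1)\rceil+L+e.
\end{equation}
Every agent gets a $G$-type $\sigma$. The anchors get distinct non-zero vectors, and all other agents get the zero vector. Every non-anchor also gets an $H$-type $\tau$. The chain agents get distinct non-zero vectors, and both twins get the zero vector. We write $P_\ell=P^0_\ell$ and $R_\ell=R^0_\ell$.

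For a small $\epsilon>0$ we define item values, which are not yet normalized. Every agent values each item of $S$ at $1$.
\begin{itemize}
  \item An anchor of $G$-type $\sigma$ uses $v_\sigma$ on $G$. She values each chain item at $1-\epsilon^2$. She values $f$ of the $L+e\ge f$ items of $H\cup D$ at $\epsilon^2$ and the others at $0$.
  \item A non-anchor of $H$-type $\tau$ uses $v_0$ on $G$, except that the value of one fixed item in each of $P_1$, $P_2$, $P_3$ is lowered by $\epsilon$. She uses $\epsilon w_\tau$ on $H$, with one exception for the twins given below.
  \item Chain agent $j$ values $g_l$ at $1-\epsilon^2$ and $d_l$ at $\epsilon^2$ for $l\le\min(j-1,e)$. She values the other chain items at $1$ and the rest of $D$ at $0$.
  \item A twin values each chain item at $1$ and each item of $D$ at $\epsilon^2$. Her value for one fixed item of $R_1$ is lowered by $e\epsilon^2$.
\end{itemize}
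Choose $\gamma>0$ such that each of the finitely many numbers $v_\sigma(B)$ and $w_\tau(B)$ that is less than $1$ is less than $1-\gamma$. We take $\epsilon$ so small that all values are non-negative, $n\epsilon<\gamma$, and $3\epsilon+n\epsilon^2<\gamma$.

Every agent can partition the items into $n$ parts of value $1$. Each large item of value $1$ forms a part on its own, and each large item of value $1-\epsilon^2$ is paired with one of the items that were given value $\epsilon^2$ above. The remaining four parts are
\begin{align*}
  &P^\sigma_1,\quad P^\sigma_2,\quad P^\sigma_3,\quad P^\sigma_4&&\text{for an anchor of $G$-type $\sigma$,}\\
  &P_1\cup R^\tau_1,\quad P_2\cup R^\tau_2,\quad P_3\cup R^\tau_3,\quad P_4&&\text{for a chain agent of $H$-type $\tau$,}\\
  &P_1\cup R_1\cup D,\quad P_2\cup R_2,\quad P_3\cup R_3,\quad P_4&&\text{for a twin.}
\end{align*}
Leftover items have value $0$ and are added to the last part. So the acceptable sets of an agent are those of value at least $1$.

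\begin{lemma}\label{lem_forced}
  This instance has a fair allocation. In every fair allocation the bundles of the anchors are $P_4$ and the singletons from $S$, the twins have no large item, and chain agent $j$ has the bundle $\{g_j\}$ for all $j\le e$.
\end{lemma}
\begin{proof}
  Give $P_4$ to one anchor and an item of $S$ to each of the other anchors. Give $g_j$ to chain agent $j$ for $j\le f$, give $P_3\cup R_3$ to chain agent $f+1$, and give $P_1\cup R_1\cup D$ and $P_2\cup R_2$ to the twins. This allocation is fair by Lemma~\ref{lem_gadget}(a).

  Now let $(A_j)_{j\in\mathcal{J}}$ be any fair allocation. At least four agents have no large item. Everybody values $H\cup D$ at no more than $3\epsilon+n\epsilon^2<\gamma$. So an agent $j$ of $G$-type $\sigma$ without a large item has $v_\sigma(A_j\cap G)>1-\gamma$, and hence $v_\sigma(A_j\cap G)\ge 1$. By Lemma~\ref{lem_gadget}(b) there are exactly four such agents. They divide $G$ into $P^\sigma_1,\dots,P^\sigma_4$ for some $\sigma$, and the owners of the first three parts have $G$-type $\sigma$. Only the zero type occurs more than once. Thus $\sigma=0$ and these three owners are non-anchors. The $n-4$ agents who have a large item have exactly one each.

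  The owners of $P_1$, $P_2$, $P_3$ value these sets at $1-\epsilon$, and they value $D$ at no more than $n\epsilon^2$. So such an owner $j$ of $H$-type $\tau$ has $w_\tau(A_j\cap H)\ge 1-n\epsilon>1-\gamma$, and hence $w_\tau(A_j\cap H)\ge 1$. We apply Lemma~\ref{lem_gadget}(b) to $H$. Since only the twins share an $H$-type, the three owners divide $H$ into $R_1$, $R_2$, $R_3$, and $R_1$ and $R_2$ go to the twins. The twin with $R_1$ values her items from $G\cup H$ at $1-e\epsilon^2$, so she must own all of $D$.

  Consequently each of the other $n-3$ bundles is $P_4$ or a single large item. A chain item alone is not acceptable for an anchor. So the $q$ anchors own $P_4$ and the $q-1$ items of $S$, and the chain items are owned by chain agents. For $l\le e$ the item $g_l$ is acceptable for chain agent $j$ only if $j\le l$. By induction on $l$ it belongs to chain agent $l$.
\end{proof}

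\begin{lemma}\label{lem_ratio}
  Assume (\ref{eq_parameters}), and let $m\ge m_0$. For every integer $a$ with $1\le a\le q-1$ we have
  $$
    \pmms(n,m)\ge\frac{en}{q}\qquad\text{and}\qquad\pmms(n,m)\ge\frac{e+a}{\dfrac{q}{n}+\dfrac{a}{\lfloor(q-1)/a\rfloor}}.
  $$
\end{lemma}
\begin{proof}
  By monotonicity we may assume $m=m_0$. We apply Lemma~\ref{lem_favorite} to every agent. Each non-anchor gets one favorite. It is $g_1$ for the first twin, $g_{j+1}$ for chain agent $j<e$, and a fixed item of $S$ for all other non-anchors. For the first bound the anchors get no favorites. For the second bound $a$ of them get disjoint sets of $\lfloor(q-1)/a\rfloor$ favorites from $S$. Every favorite forms a part on its own in the partition of the respective agent. So the fair allocations remain those of Lemma~\ref{lem_forced}.

  Let $K\to\infty$. We can give each of $g_1,\dots,g_e$ to the agent whose favorite it is, and at the same time give the anchors their favorites. Hence $u^\star\ge e-o(1)$ in the first case and $u^\star\ge e+a-o(1)$ in the second. In a fair allocation no non-anchor gets her favorite, so her utility tends to $0$. An anchor without favorites has utility at most $(1+\eta)/n$ by Lemma~\ref{lem_gadget}(a). An anchor with favorites gets at most one of them, so her utility is at most $1/\lfloor(q-1)/a\rfloor+o(1)$. As $\eta>0$ was arbitrary, both bounds follow.
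\end{proof}

\subsection{Asymptotically tight bounds for $\mathbf{m<2n}$}

If $c$ is very small, there is no room for the sets $G$ and $H$. Here the example of Kurz \cite{kurz2014price} for envy-freeness carries over.

\begin{lemma}\label{lem_square}
  For $m\ge n$ we have $\pmms(n,m)\ge\frac{1}{2}\lfloor\sqrt{n}\rfloor$.
\end{lemma}
\begin{proof}
  We may assume $m=n$. Start with value $1$ for all agents and items, set $a=\lfloor\sqrt{n}\rfloor$, and give $a$ agents disjoint sets of $a$ favorites. By Lemma~\ref{lem_favorite} every agent has exactly one item in a fair allocation. As $K\to\infty$ we get $u^\star\ge a-o(1)$ and $u^\star_f\le a\cdot\frac{1}{a}+\frac{n-a}{n}+o(1)\le 2+o(1)$.
\end{proof}

\begin{theorem}\label{thm_few}
  For $n\le m<2n$ we have $\pmms(n,m)=\Theta(\Phi(n,m))$, where $\Phi$ is given by (\ref{eq_phi}). Moreover $\pmms(n,m)/\Phi(n,m)\to 1$ as $2n-m\to\infty$, uniformly in this range.
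\end{theorem}
\begin{proof}
  Theorem~\ref{thm_upper} gives the upper bounds. Let $q\ge 2$ be the smallest integer with
  $$
    q+7-16\lceil\log(q+1)\rceil\ge t.
  $$
  Then $t\le q\le t+O(\log(t+1))$. So $t/q$ is bounded away from zero and tends to $1$ as $t\to\infty$. Since $t\le n$, and since bounded values of $n$ only affect the constants, it suffices to show that
  \begin{equation}\label{ie_goal}
    \pmms(n,m)\ge(1-o(1))\cdot\frac{t}{q}\cdot\Phi(n,m)
  \end{equation}
  as $n\to\infty$, uniformly in $m$.

  If $c\le n^{1/3}$, then $\Phi(n,m)=(1+o(1))\frac{1}{2}\sqrt{n}$ and Lemma~\ref{lem_square} applies. So let $c>n^{1/3}$, and choose $f=n-q-3$ and $e=f-L$. Then $e=c-O(\log n)=(1-o(1))c$, so that (\ref{eq_parameters}) holds for large $n$. By (\ref{eq_count}) and the choice of $q$ we have
  $$
    m_0=2n-q-7+16\lceil\log(q+1)\rceil\le 2n-t=m.
  $$
  If $c\ge n^{2/3}$, then $\Phi(n,m)=(1+o(1))cn/t$, and the first bound of Lemma~\ref{lem_ratio} gives (\ref{ie_goal}).

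  If $n^{1/3}<c<n^{2/3}$, then both $t$ and $q$ are $(1+o(1))n$. Set $s=\sqrt{c^2+n}$ and $a=\lfloor s-c\rfloor$. Since $s-c=n/(s+c)$, we have $a\to\infty$ and $a\le\sqrt{n}$. Up to a factor $1+o(1)$ the second bound of Lemma~\ref{lem_ratio} therefore equals
  $$
    \frac{s}{1+(s-c)^2/n}=\frac{ns}{2s(s-c)}=\frac{s+c}{2}=\frac{t}{n}\cdot\Phi(n,m).
  $$
  This gives (\ref{ie_goal}) in the last case.
\end{proof}

In particular, for $n\le m<2n$ the price is $O(\sqrt{n})$ if and only if $m-n=O(\sqrt{n})$. It is $O(n)$ if and only if $2n-m=\Omega(n)$.

\section{Bounds for $\mathbf{p_{mms}(n,m)}$ for a large number of items}\label{sec_many}

For $m\ge 2n$ an agent need not have any acceptable item, so Lemma~\ref{lem_key} is no longer available. Still, some fair allocation always has a welfare of about two proportional shares. This matches our construction with $q=2$ anchors.

\begin{lemma}\label{lem_welfare}
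  Every instance that has a fair allocation satisfies $u^\star_f\ge\frac{2}{n+3}$.
\end{lemma}
\begin{proof}
  Let $(A_j)_{j\in\mathcal{J}}$ be a fair allocation of welfare $u^\star_f$. It is an optimal assignment of its own bundles. So Lemma~\ref{lem_dual} provides prices $\pi_k$ with
  \begin{equation}\label{ie_potential}
    u_j(A_k)\le u_j(A_j)+\pi_k-\pi_j\qquad\text{if $A_k$ is acceptable for $j$.}
  \end{equation}
  If $A_k$ is not acceptable for $j$, then $u_j(A_k)<u_j(A_j)$. Number the agents such that $\pi_1\ge\dots\ge\pi_n$. Then $u_j(A_k)\le u_j(A_j)$ for all $k\ge j$. In particular $u_1(A_1)\ge 1/n$, and thus $u_2(A_2)\le u^\star_f-1/n$. We claim that $X=A_1\cup A_2$ satisfies $u_2(X)\le 3u^\star_f$.

  First suppose that some $A_k$ with $k\ge 2$ is acceptable for agent $1$. Then (\ref{ie_potential}) gives $\pi_1-\pi_2\le\pi_1-\pi_k\le u_1(A_1)$. So $u_2(A_1)\le u_2(A_2)+u_1(A_1)\le u^\star_f$, whether or not $A_1$ is acceptable for agent $2$. Hence $u_2(X)\le 2u^\star_f$.

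  Otherwise we have $u_1(\mathcal{I}\setminus X)\le(n-2)\mu_1$, and so $u_1(X)\ge 2\mu_1$. List the items of $X$ in any order, and let $i$ be the first item at which the accumulated utility of agent $1$ exceeds $\frac{1}{2}u_1(X)$. Let $X_1$ consist of the items before $i$, let $X_2=\{i\}$, and let $X_3$ consist of the items after $i$. Each of the three sets $X\setminus X_\ell$ is acceptable for agent $1$. For $\ell\in\{1,3\}$ this holds because $u_1(X_\ell)\le\frac{1}{2}u_1(X)$. For $\ell=2$ note that $n-1$ parts of a partition attaining $\mu_1$ avoid $i$, so that
  $$
    u_1(X\setminus\{i\})=u_1(\mathcal{I}\setminus\{i\})-u_1(\mathcal{I}\setminus X)\ge(n-1)\mu_1-(n-2)\mu_1=\mu_1.
  $$
  If $X_\ell$ is acceptable for agent $2$, then giving $X_\ell$ to her and $X\setminus X_\ell$ to agent $1$ yields a fair allocation, so $u_2(X_\ell)\le u^\star_f$. If it is not, then $u_2(X_\ell)<u_2(A_2)\le u^\star_f$. This proves the claim.

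  Finally,
  $$
    1=u_2(X)+\sum_{k=3}^n u_2(A_k)\le 3u^\star_f+n\left(u^\star_f-\frac{1}{n}\right),
  $$
  which is equivalent to the stated bound.
\end{proof}

\begin{theorem}\label{thm_many}
  For all $n\ge 2$ we have
  $$
    \frac{n(n-5)}{2}\le\pmms(n)\le\frac{n(n+3)}{2}.
  $$
  Moreover $\pmms(n,m)=\Theta(n^2)$ for $m\ge 2n$, and $\pmms(n,m)=\frac{1}{2}n^2+O(n\log n)$ for $m\ge 2n+23$.
\end{theorem}
\begin{proof}
  All upper bounds follow from $u^\star\le n$ and Lemma~\ref{lem_welfare}. The lower bound for $\pmms(n)$ is trivial for $n\le 5$. For $n\ge 6$ it is the first bound of Lemma~\ref{lem_ratio} with $q=2$ and $e=f=n-5$. For $m\ge 2n$, Theorem~\ref{thm_few} gives $\pmms(n,m)\ge\pmms(n,2n-1)=\Omega(n^2)$. For large $n$ we may also choose $q=2$ and $e=n-5-L$. Then $m_0=2n+23$ by (\ref{eq_count}), and Lemma~\ref{lem_ratio} gives $\pmms(n,m)\ge\frac{1}{2}n(n-5-L)$ for all $m\ge 2n+23$.
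\end{proof}

Without normalization there is no finite bound for $n\ge 6$. To see this, take the instance of Subsection~\ref{subsec_forced} with $q=2$ and $e=n-5$, and raise only the first twin's value for $g_1$ by $K$. The optimal welfare is then at least $K$, while the welfare of the fair allocations does not depend on $K$. For half of the maximin share the price without normalization is $\Theta(n)$, see \cite{barman2020optimal}.

\section{Conclusion}

For normalized additive utilities, and among the instances that admit a fair allocation, we have determined the order of the price of maximin share fairness for all numbers of agents and items. The order changes only between one and two items per agent, apart from the trivial range $m<n$. At $m=n$ the price agrees with the price of envy-freeness from \cite{kurz2014price} up to an additive constant. At $m=2n+23$ it has asymptotically reached its maximum of $\frac{1}{2}n^2$.

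Some questions remain. Our bounds differ by a constant factor if $m=2n-t$ for a fixed integer $t>-23$. What is the leading constant there? What is the linear term of $\pmms(n)$, and what are its exact values for small $n\ge 3$? Our examples rely on very small differences between utilities. If only an $\alpha(n)$-fraction of the maximin share is required, how fast does $\alpha(n)$ have to tend to $1$ for the price to be superlinear?

\end{document}
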